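\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Printed claim}
\newtheorem{asm}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theasm{#1}\asm}{\endasm}
\newcommand{\Err}{\mathrm{Err}_n}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\hT}{\hat\theta}

\title{Spectral Curvature Controls the Stationary Points of Spectral Regularization: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear models on $\{\pm1\}^d$ can be trained from few labels by penalizing the $L_1$ norm of their Walsh--Hadamard spectrum. The main theorem of Aghazadeh, Rajaraman, Tu and Ramchandran (arXiv:2210.02604) states that, under a restricted secant inequality, every stationary point of the penalized loss recovers a $k$-sparse target at the rate $\sqrt{kd/n}$ once $n\gtrsim d^3+dk$. We prove this error bound in half a page, by applying the mean value theorem to each spectral coefficient. The sample size threshold has to change, because \emph{the theorem as printed is false}: a one-parameter model satisfies all of its hypotheses and has a strict local minimum at distance $\pi$ from the truth, even with exponentially many samples. Our threshold depends on the curvature of the model's spectrum, does not involve $k$, and is sharp in the worst case up to a constant. The same argument covers the companion theorem on quadratic growth. For global minimizers, order $dk$ samples suffice under the original assumptions.
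\end{abstract}

\section{Introduction}

Many quantities measured in the sciences are real-valued functions of $d$ binary choices, such as the brightness of a protein as a function of which mutations it carries. Usually only a small part of the $2^d$ inputs can be labeled. On the other hand, such functions are often dominated by a few terms of their Walsh--Hadamard transform (WHT)~\cite{PSR}. This has led to \emph{spectral regularization}, in which a nonlinear model $f_\theta$ is trained with an $L_1$ penalty on its WHT~\cite{EN,GAK}.

When the parameters are the WHT coefficients themselves, the method is the LASSO~\cite{Tib}, whose behavior is well understood~\cite{BRT}. Otherwise both the loss and the penalty may be nonconvex, and a local method can only be expected to reach a stationary point. Aghazadeh, Rajaraman, Tu and Ramchandran~\cite{ARTR} formulated a theory for this setting.\footnote{All statements and numbering attributed to \cite{ARTR} refer to the arXiv text. We have not checked the journal version.} Their Theorem~1 asserts that, with polynomially many samples, all stationary points attain the LASSO rate. Its proof uses five lemmas, an inequality of Loh and Wainwright~\cite[Lemma~5]{LW}, and an estimate on Sylvester matrices~\cite{FK}. We ask: \textbf{What does this guarantee really require, and how directly can it be proved?}

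\textbf{Contributions}. Theorem~\ref{thm:rsi} gives the error bound of \cite[Theorem~1]{ARTR} for all stationary points, with the same objective, structural assumptions, regularization weight and probability. Its proof needs no auxiliary lemma, only a Gaussian union bound, the mean value theorem, Cauchy--Schwarz and Parseval's identity. The quadratic growth version, Theorem~\ref{thm:qg}, takes one more calculation.

We do not obtain the printed sample size threshold for every model, and no proof can: Theorem~\ref{thm:counter} is a counterexample to Theorems~1 and~2 of \cite{ARTR}. We replace the factor $d^2\mu^2+L^2k$ in that threshold by $M^2$, where $M$ is the \emph{spectral curvature} of the model. A false lemma in \cite{ARTR} would give $M\le(2d+1)\mu$ for all models. Whenever this inequality does hold, our theorem contains the printed one and removes its term $L^2k$. In general only $M\le2^{d/2}\mu$ is true.

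Finally, a polynomial threshold survives for all models if the learner reaches an objective value no larger than that of the true parameter (Theorem~\ref{thm:low}). This threshold is also sharp (Theorem~\ref{thm:counter2}).

\section{Learning with a Spectral Penalty}

\textbf{Problem statement}. We keep the setting of \cite{ARTR}. A family $\{f_\theta:\theta\in\mathbb R^m\}$ of real functions on $\{\pm1\}^d$ is given. The learner estimates $\theta^*$ from inputs $x^1,\dots,x^n$, drawn from an arbitrary distribution $\mathcal D$, and labels $y^i=f_{\theta^*}(x^i)+Z^i$. The $Z^i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs.\footnote{Theorems~\ref{thm:rsi}--\ref{thm:low} use the noise only through the tail bound \eqref{eq:noise}, so they also hold for centered $\sigma$-subgaussian noise.} Write
\[
\Ln(\theta)=\frac1n\sum_{i=1}^n\big(f_\theta(x^i)-y^i\big)^2,\qquad
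\Err(\theta)=\frac1n\sum_{i=1}^n\big(f_\theta(x^i)-f_{\theta^*}(x^i)\big)^2 .
\]

\emph{Polynomial representation and sparsity}. Let $\mathbb E_x$ denote the uniform average over the cube. The monomials $\chi_S(x)=\prod_{j\in S}x_j$, for $S\subseteq[d]$, form an orthonormal basis for this average. Hence
\[
f_\theta=\sum_{S\subseteq[d]}\alpha_S(\theta)\chi_S,\qquad \alpha_S(\theta)=\mathbb E_x[f_\theta(x)\chi_S(x)].
\]
Throughout, the true support $T=\{S:\alpha_S(\theta^*)\ne0\}$ has at most $k$ elements.

\textbf{Spectral regularization}. The training objective is
\[
F(\theta)=\Ln(\theta)+R(\theta),\qquad R(\theta)=\lambda\sum_S|\alpha_S(\theta)| .
\]
For a confidence level $\delta\in(0,1)$ and any $C_0\ge1$, we set
\begin{equation}\label{eq:lambda}
\ell=d+\log(1/\delta),\qquad \lambda=4C_0\sigma\sqrt{\ell/n}.
\end{equation}
As in \cite[Proposition~1]{ARTR}, a point $\hT$ is \emph{stationary} if there are numbers $s_S\in[-1,1]$ such that
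\begin{equation}\label{eq:stat}
\nabla\Ln(\hT)+\lambda\sum_S s_S\nabla\alpha_S(\hT)=0,\qquad
s_S\,\alpha_S(\hT)=|\alpha_S(\hT)|\ \text{ for all }S .
\end{equation}

\begin{remark}
In \cite{ARTR} the penalty is written as $\lambda2^{-d/2}\|\mathbf Hf_\theta(\mathbf X)\|_1$, where $f_\theta(\mathbf X)$ lists the values of $f_\theta$ and $\mathbf H$ is the Hadamard matrix. Remark~1 there fixes the orthonormal scaling of $\mathbf H$, which gives our $R$. Reading $\mathbf H$ as a $\pm1$ matrix only enlarges the weight, and the counterexample in Theorem~\ref{thm:counter} then still applies.
\end{remark}

\section{Theoretical Analysis}

The idea is easiest to see when $\alpha(\theta)$ is linear. Move along the segment from $\theta^*$ to a stationary point $\hT$. A coefficient outside $T$ starts at zero and has constant velocity, so it arrives moving away from zero, if it moves at all. The penalty resists this motion at rate $\lambda$, which is at least the pull of the noise. Only the $k$ coefficients in $T$ can therefore hold $\hT$ away from $\theta^*$.

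In a nonlinear model, a coefficient outside $T$ need not be moving away from zero on arrival. By the mean value theorem, its velocity still has the right sign at \emph{some} time. The only new cost is the change of velocity after that time.

\subsection{Nonlinear models - The Restricted Secant Inequality}

The following assumptions are those of \cite{ARTR}, with the same labels. We abbreviate their constant $C^*_{n,\delta}>0$ to $C$.

\begin{assumption}{1(a)}[Restricted secant inequality, RSI]\label{a:rsi}
With probability at least $1-\delta$, we have $\langle\theta-\theta^*,\nabla\Err(\theta)\rangle\ge C\|\theta-\theta^*\|_2^2$ for all $\theta$.
\end{assumption}

\begin{assumption}{2}\label{a:hess}
Each map $\theta\mapsto f_\theta(x)$ is twice differentiable, with $\|\nabla^2f_\theta(x)\|_{\mathrm{op}}\le\mu$.
\end{assumption}

\begin{assumption}{3}\label{a:grad}
For all $u\in\mathbb R^m$, we have $\mathbb E_x\langle u,\nabla f_{\theta^*}(x)\rangle^2\le L^2\|u\|_2^2$.
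\end{assumption}

\begin{claim}[{\cite[Theorem~1]{ARTR}}]
Let Assumptions~\ref{a:rsi}, \ref{a:hess} and~\ref{a:grad} hold, let $C_0,C_1$ be large constants, and let
\begin{equation}\label{eq:n0}
n>n_0=C_1\,\sigma^2(d^2\mu^2+L^2k)\,\ell/C^2 .
\end{equation}
Then with probability at least $1-2\delta$, any stationary point returned by the learner satisfies $\|\hT-\theta^*\|_2\lesssim(\sigma L/C)\sqrt{k\ell/n}$.
\end{claim}

The correct threshold is expressed through the following quantity.

\begin{definition}[Spectral curvature]
$\displaystyle M=\sup_{\theta\in\mathbb R^m,\ \|u\|_2=1}\ \sum_S\big|u^\top\nabla^2\alpha_S(\theta)\,u\big|$.
\end{definition}

Finiteness of $M$ is not an extra assumption. The numbers $u^\top\nabla^2\alpha_S(\theta)u$ are the coefficients of $x\mapsto u^\top\nabla^2f_\theta(x)u$, a function bounded by $\mu$. If at most $N$ of the maps $\alpha_S$ are not affine, then Cauchy--Schwarz and Parseval give
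\begin{equation}\label{eq:M}
M\le\sqrt N\,\mu\le2^{d/2}\mu .
\end{equation}

\begin{theorem}\label{thm:rsi}
Let Assumptions~\ref{a:rsi}, \ref{a:hess} and~\ref{a:grad} hold, with $\lambda$ as in \eqref{eq:lambda}. Suppose that $\lambda M\le C/4$, or equivalently
\begin{equation}\label{eq:n1}
n\ge256\,C_0^2\,\sigma^2M^2\ell/C^2 .
\end{equation}
Then with probability at least $1-2\delta$, every stationary point $\hT$ satisfies
\begin{equation}\label{eq:rate}
\|\hT-\theta^*\|_2\le\frac{4\lambda L\sqrt k}{C}=16\,C_0\,\frac{\sigma L}{C}\sqrt{\frac{k(d+\log(1/\delta))}{n}} .
\end{equation}
\end{theorem}

The whole proof is in Appendix~\ref{app:rsi}.

\begin{remark}\label{rem:recover}
If $M\le(2d+1)\mu$, then \eqref{eq:n0} with $C_1=2304\,C_0^2$ implies \eqref{eq:n1}, even after deleting $L^2k$. So the printed claim holds for every such family. By \eqref{eq:M}, this includes all families of degree at most two in $x$, however nonlinear in $\theta$. Degree at most $q$ gives $M^2\le(d+1)^q\mu^2$. For an arbitrary family, the claim holds with $2^d\mu^2$ in place of $d^2\mu^2+L^2k$.
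\end{remark}

\subsection{Weakening the RSI - The Quadratic Growth condition}

\begin{assumption}{1(b)}[Quadratic growth, QG]\label{a:qg}
With probability at least $1-\delta$, we have $\Err(\theta)\ge C\|\theta-\theta^*\|_2^2$ for all $\theta$.
\end{assumption}

The proof of Theorem~\ref{thm:rsi} uses the RSI only at the point $\hT$. Under QG, the RSI holds automatically at points that fit the labels well enough. This gives the corrected form of \cite[Theorem~2]{ARTR}.

\begin{theorem}\label{thm:qg}
Let Assumptions~\ref{a:qg}, \ref{a:hess} and~\ref{a:grad} hold, together with \eqref{eq:lambda} and \eqref{eq:n1}. Then with probability at least $1-2\delta$, every stationary point with $\mu^2\Ln(\hT)\le C^2/4$ satisfies \eqref{eq:rate}.
\end{theorem}

\begin{remark}
The tolerance $(C/2\mu)^2$ covers the one in the detailed version \cite[Theorem~4]{ARTR}. The main text there allows a large multiple of $(C/\mu)^2$, which is not possible. For the constant functions $f_\theta\equiv\theta+\sin\theta$ with $\theta^*=0$, QG holds with $C=1/4$, and $\mu=M=1$. Yet $\pi$ is stationary for every dataset, and $\Ln(\pi)\to\pi^2+\sigma^2$ as $n\to\infty$.
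\end{remark}

\textbf{Points with a small objective value}. If stationarity is replaced by a comparison of objective values, $M$ plays no role. The next result applies in particular to global minimizers.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{a:rsi} or~\ref{a:qg} hold, along with Assumptions~\ref{a:hess} and~\ref{a:grad} and \eqref{eq:lambda}. Suppose that $\lambda\mu\sqrt k\le C/4$, or equivalently $n\ge256\,C_0^2\sigma^2\mu^2k\ell/C^2$. Then with probability at least $1-2\delta$, every $\hT$ with $F(\hT)\le F(\theta^*)$ satisfies $\|\hT-\theta^*\|_2\le8\lambda L\sqrt k/C$.
\end{theorem}

\subsection{Limits of the guarantees - The printed threshold fails}

For $2j\le d$, consider
\begin{equation}\label{eq:bent}
b_j(x)=\prod_{i=1}^{j}\max(x_{2i-1},x_{2i})=\prod_{i=1}^j\frac{1+x_{2i-1}+x_{2i}-x_{2i-1}x_{2i}}{2}.
\end{equation}
This is a classical bent function of $2j$ variables~\cite{Rot}. It takes the values $\pm1$. Expanding the product gives $4^j$ coefficients equal to $\pm2^{-j}$, with a positive constant term. Their absolute values sum to $2^j$.

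\begin{theorem}\label{thm:counter}
Let $d$ be even, $\sigma=1$ and $0<\mu\le1/4$, and let $\mathcal D$ be arbitrary. Take $m=1$ and
\[
f_\theta(x)=\theta+\mu\sin(\theta)\,b_{d/2}(x),\qquad\theta^*=\pi .
\]
\begin{enumerate}
\item For every dataset, Assumptions~\ref{a:rsi}, \ref{a:qg}, \ref{a:hess} and~\ref{a:grad} hold with $C=1/2$, $L=5/4$ and the given $\mu$. Moreover $k=1$ and $M=2^{d/2}\mu$.
\item For any weight with $\lambda M\ge10$, the following holds with probability at least $1-2/n$. The point $\hT=0$ is stationary, it is a strict local minimizer of $F$, and $F(0)=\Ln(0)\le16$.
\end{enumerate}
\end{theorem}

\textbf{Consequences}. Fix any constants $C_0,C_1$, and take $\mu=1/16$, $\delta=1/10$ and $n=d^4$. As $d\to\infty$, we have $n_0=O(d^3)$, $\lambda\asymp d^{-3/2}$ and $\lambda M\to\infty$. The printed claim promises an error $O(d^{-3/2})$ with probability at least $0.8$. But with probability tending to one, the learner may return $\hT=0$, whose error is $\pi$. So \cite[Theorem~1]{ARTR} is false. Since $\Ln(0)\le16=(C/2\mu)^2$, so is \cite[Theorem~2]{ARTR}. A smaller fixed $\mu$ defeats any smaller constant in the interpolation tolerance.

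The example also shows that \eqref{eq:n1} is sharp. Take $\lambda=10/M$ and $n=\lceil16\ell/\lambda^2\rceil$, and let $d\to\infty$. Then $\lambda\to0$ while the error stays $\pi$. Thus the condition $\lambda M\le C/4$ cannot be relaxed to $\lambda M\le20\,C$, whatever constant is allowed in \eqref{eq:rate}.

\begin{remark}[The faulty step]
Lemma~5 of \cite{ARTR} asserts that $\|\mathbf Hv\|_1\le(2d+1)2^{d/2}$ whenever $\|v\|_\infty\le1$. Equivalently, the coefficients of a function bounded by $1$ would have $L_1$ norm at most $2d+1$. The function $b_{d/2}$ violates this for every even $d\ge10$. The result cited for the lemma \cite[Corollary~3.3]{FK} concerns $\mathbf Hv$ when $v$ is the indicator of an \emph{initial segment} of the coordinates. The argument in \cite{ARTR} permutes the coordinates of $\mathbf Hv$, whereas reaching all $0/1$ vectors would require permuting those of $v$.
\end{remark}

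The threshold in Theorem~\ref{thm:low} is also of the right order.

\begin{theorem}\label{thm:counter2}
Let $k=2\cdot4^j$ with $2j<d$, let $\lambda$ be as in \eqref{eq:lambda}, and suppose $\lambda\mu\sqrt k\ge6$. For every $\rho>6\lambda$, there are a family, a $k$-sparse target and an input distribution that satisfy all four assumptions with $C=L=1$ and the given $\mu$, and for which, with probability at least $1-\delta$, every global minimizer of $F$ has error greater than $\rho/2$.
\end{theorem}

\section{Related Works}

The closest work is \cite{ARTR}. The model, the assumptions and the form of the error bound are theirs. Their proof, like ours, begins by testing stationarity against $\hT-\theta^*$, as in Loh and Wainwright~\cite{LW}. They then expand the noise and the penalty separately, pass to differences of function values, and use a third expansion to return to the parameters. We merge noise and penalty into one multiplier per coefficient and work with derivatives throughout. This is why the intermediate lemmas disappear and $k$ leaves the threshold.

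Discarding the coordinates outside the support once $\lambda$ dominates the noise is standard for the LASSO~\cite{BRT,NRWY}. Our proof of Theorem~\ref{thm:low} is the usual ``basic inequality'' argument from that literature. Further guarantees for stationary points, with a norm penalty on the parameter itself, appear in \cite{YWLEZ,EvdG}. The RSI and QG conditions are compared in \cite{KNS}.

The condition $\lambda M\le C/4$ is the analogue of the requirement in \cite[Theorem~1]{LW} that the curvature of the loss exceed the nonconvexity of the penalty. Measuring that nonconvexity by a Lipschitz constant times a smoothness constant is familiar from composite optimization~\cite[Lemma~4.2]{DP}. Loh and Wainwright also observe that a penalty with infinite slope at zero always creates a local minimum there. Theorem~\ref{thm:counter} produces the same effect with a finite but exponentially large slope, supplied by the bent functions of Rothaus~\cite{Rot}.

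\section{Conclusion and Future Directions}

The error bound for stationary points of spectral regularization follows from one sign observation and the mean value theorem. The sample size it needs is governed by the curvature of the spectrum in $L_1$, which can be exponentially larger than the pointwise curvature of the model. Our counterexamples are worst-case constructions and do not contradict the experiments in \cite{ARTR}. It remains to estimate $M$ for practical architectures, and to decide when gradient methods reach the objective value required by Theorem~\ref{thm:low}.

\appendix

\section{Stationary points under the RSI - Proof of Theorem~\ref{thm:rsi}}\label{app:rsi}

Put $w_S=\frac2n\sum_iZ^i\chi_S(x^i)$. Expanding the squares in $\Ln$ gives
\begin{equation}\label{eq:expand}
\Ln(\theta)-\Ln(\theta^*)=\Err(\theta)-\sum_Sw_S\big(\alpha_S(\theta)-\alpha_S(\theta^*)\big).
\end{equation}
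Given the inputs, each $w_S$ is $\mathcal N(0,4\sigma^2/n)$. By \eqref{eq:lambda} and a union bound,
\begin{equation}\label{eq:noise}
\Pr(\|w\|_\infty>\lambda)\le2^{d+1}e^{-n\lambda^2/(8\sigma^2)}\le2^{d+1}e^{-2d}\delta^2\le\delta .
\end{equation}
So with probability at least $1-2\delta$, both $\|w\|_\infty\le\lambda$ and the RSI hold. We work on this event.

Let $\hT$ be stationary, with $s$ as in \eqref{eq:stat}. Set
\[
u=\hT-\theta^*,\qquad r=\|u\|_2,\qquad a_S(t)=\alpha_S(\theta^*+tu),\qquad \xi_S=w_S-\lambda s_S .
\]
Then $|\xi_S|\le2\lambda$, and $\xi_Sa_S(1)=w_Sa_S(1)-\lambda|a_S(1)|\le0$.

For $S\notin T$ we have $a_S(0)=0$, so the mean value theorem gives a time $t_S\in(0,1)$ with $\xi_Sa_S'(t_S)=\xi_Sa_S(1)\le0$. For $S\in T$, put $t_S=0$. By Assumption~\ref{a:hess}, each $a_S'$ is Lipschitz, so it is the integral of its derivative. Differentiating \eqref{eq:expand} and using \eqref{eq:stat}, we obtain
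\begin{align}
\langle u,\nabla\Err(\hT)\rangle=\sum_S\xi_Sa_S'(1)
&=\sum_S\xi_Sa_S'(t_S)+\sum_S\xi_S\int_{t_S}^1a_S''(t)\,dt\notag\\
&\le2\lambda\sum_{S\in T}|a_S'(0)|+2\lambda\int_0^1\sum_S|a_S''(t)|\,dt\notag\\
&\le2\lambda L\sqrt k\,r+2\lambda Mr^2 .\label{eq:key}
\end{align}
In the last line, the integral is bounded by the definition of $M$. The sum over $T$ is bounded by Cauchy--Schwarz, since Parseval and Assumption~\ref{a:grad} give $\sum_Sa_S'(0)^2=\mathbb E_x\langle u,\nabla f_{\theta^*}(x)\rangle^2\le L^2r^2$.

By the RSI, the left side of \eqref{eq:key} is at least $Cr^2$. Since $2\lambda M\le C/2$, it follows that $r\le4\lambda L\sqrt k/C$. \qed

\section{Guarantees under QG - Proofs of Theorems~\ref{thm:qg} and~\ref{thm:low}}

We keep the notation $u$, $r$, $a_S$. In each proof we work on the event that $\|w\|_\infty\le\lambda$ and the assumed RSI or QG inequality holds. It has probability at least $1-2\delta$.

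\subsection{Proof of Theorem~\ref{thm:qg}}

Inequality \eqref{eq:key} did not use the RSI, so it suffices to show $\langle u,\nabla\Err(\hT)\rangle\ge Cr^2$. Integration by parts gives
\[
\langle u,\nabla f_{\hT}(x)\rangle=f_{\hT}(x)-f_{\theta^*}(x)+e(x),\qquad
e(x)=\int_0^1t\;u^\top\nabla^2f_{\theta^*+tu}(x)\,u\;dt .
\]
Here $|e(x)|\le\mu r^2/2$, and the coefficients $e_S=\int_0^1t\,a_S''(t)\,dt$ of $e$ satisfy $\sum_S|e_S|\le Mr^2/2$. Since $f_{\hT}(x^i)-f_{\theta^*}(x^i)=(f_{\hT}(x^i)-y^i)+Z^i$, we get
\begin{align*}
\langle u,\nabla\Err(\hT)\rangle
&=2\,\Err(\hT)+\frac2n\sum_i\big(f_{\hT}(x^i)-y^i\big)e(x^i)+\sum_Sw_Se_S\\
&\ge\Big(2C-\mu\sqrt{\Ln(\hT)}-\frac{\lambda M}2\Big)r^2
\ \ge\ \Big(2C-\frac C2-\frac C8\Big)r^2\ \ge\ Cr^2,
\end{align*}
using QG for the first term and Cauchy--Schwarz for the second. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Either assumption gives $\Err(\hT)\ge Cr^2/2$. For the RSI, this follows by integrating $\frac{d}{dt}\Err(\theta^*+tu)\ge Ctr^2$ over $[0,1]$. By \eqref{eq:expand} and $F(\hT)\le F(\theta^*)$,
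\[
\Err(\hT)\le\sum_S\Big[w_S\big(a_S(1)-a_S(0)\big)+\lambda|a_S(0)|-\lambda|a_S(1)|\Big]
\le2\lambda\sum_{S\in T}|a_S(1)-a_S(0)|,
\]
because the terms with $S\notin T$ are nonpositive. By Taylor's theorem, $f_{\hT}-f_{\theta^*}$ differs pointwise from $\langle u,\nabla f_{\theta^*}\rangle$ by at most $\mu r^2/2$. Parseval and Assumption~\ref{a:grad} then give $\|a(1)-a(0)\|_2\le Lr+\mu r^2/2$. Hence
\[
\frac C2r^2\le2\lambda\sqrt k\Big(Lr+\frac\mu2r^2\Big)\le2\lambda L\sqrt k\,r+\frac C4r^2,
\]
and so $r\le8\lambda L\sqrt k/C$. \qed

\section{Counterexamples - Proofs of Theorems~\ref{thm:counter} and~\ref{thm:counter2}}

\subsection{Proof of Theorem~\ref{thm:counter}}

\emph{Part 1}. The target is the constant $\pi$, so $k=1$. Write $b=b_{d/2}$. For all $\theta$ and $x$,
\[
\partial_\theta f_\theta(x)=1+\mu\cos(\theta)\,b(x)\in[3/4,\,5/4],\qquad
\partial_\theta^2f_\theta(x)=-\mu\sin(\theta)\,b(x).
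\]
This gives Assumptions~\ref{a:hess} and~\ref{a:grad}, and $M=2^{d/2}\mu$ by \eqref{eq:bent}. By the mean value theorem, $f_\theta(x)-f_\pi(x)$ equals $\theta-\pi$ times a number that is at least $3/4$. For any inputs, therefore,
\[
\Err(\theta)\ge\tfrac9{16}(\theta-\pi)^2,\qquad(\theta-\pi)\,\Err'(\theta)\ge\tfrac98(\theta-\pi)^2 .
\]
So QG and the RSI both hold with $C=1/2$.

\emph{Part 2}. Since $f_0\equiv0$, we have $F(0)=\Ln(0)=\frac1n\sum_i(\pi+Z^i)^2$. This has mean $\pi^2+1<11$ and variance $(4\pi^2+2)/n<42/n$. By Chebyshev's inequality, $\Ln(0)\le16$ with probability at least $1-42/(25n)\ge1-2/n$. On that event, Cauchy--Schwarz gives
\[
|\Ln'(0)|\le2\cdot\tfrac54\sqrt{\Ln(0)}\le10<\lambda(1+M).
\]

All coefficients vanish at $\theta=0$, so the $s_S$ in \eqref{eq:stat} may be chosen freely in $[-1,1]$. The constant term of $b$ is positive, so $\sum_S|\alpha_S'(0)|=1+M$. Thus $\lambda\sum_Ss_S\alpha_S'(0)$ takes every value in $[-\lambda(1+M),\lambda(1+M)]$, including $-\Ln'(0)$. Hence $0$ is stationary.

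Finally, $R(\theta)=\lambda(|\theta|+M|\sin\theta|)$ for $|\theta|\le\pi$. As $\theta\to0$,
\[
F(\theta)-F(0)\ge\big(\lambda(1+M)-10\big)|\theta|-o(|\theta|),
\]
so $0$ is a strict local minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:counter2}}

Let $g(x)=\frac12(1-x_d)\,b_j(x)$. Then $|g|\le1$, and $g$ has $k$ nonzero coefficients, whose absolute values sum to $2^j$. Let $\mathcal D$ be uniform on $\{x:x_d=1\}$, where $g$ vanishes. Take
\[
f_\theta=\theta+\frac\mu2(\rho^2-\theta^2)\,g,\qquad\theta^*=0 .
\]
Then $\Err(\theta)=\theta^2$, $|\partial_\theta^2f_\theta|\le\mu$, and $\partial_\theta f_\theta\equiv1$ at $\theta=0$. So the four assumptions hold with $C=L=1$. Global minimizers exist because $F$ is continuous and coercive.

Put $\kappa=\lambda\mu2^{j-1}=\lambda\mu\sqrt{k/8}\ge2$. Suppose $\|w\|_\infty\le\lambda$, which has probability at least $1-\delta$ by \eqref{eq:noise}. Then \eqref{eq:expand} and the triangle inequality give
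\[
\Big|F(\theta)-\Ln(0)-\theta^2-\kappa\,|\rho^2-\theta^2|\Big|\le2\lambda|\theta| .
\]
So $F-\Ln(0)$ is at most $\rho^2+2\lambda\rho$ at $\theta=\rho$, and at least $\frac32\rho^2-\lambda\rho$ whenever $|\theta|\le\rho/2$. The second value is larger because $\rho>6\lambda$. Hence no global minimizer lies in $[-\rho/2,\rho/2]$. \qed

\end{document}
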